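\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[margin=1in]{geometry}
\newcommand{\mT}{\mathcal{T}}
\newcommand{\oN}{\overline{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fdp}{\mathrm{FDP}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{{\bf\Large Transferring Fixed Sample Step Values to\\ Multiple Hypothesis Tests for Sequential Data}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The sequential stepdown and stepup procedures of Bartroff (2018) accept any sequence of step values. We ask whether all step values that control a generalized error rate, such as the $\gamma$-FDP, in fixed samples also control it sequentially. There are four procedures, according to whether they step up or down and whether they stop early to accept, and the data streams may be independent or arbitrarily dependent. In seven of these eight cases the sequential and fixed sample worst-case error rates are equal. In particular, for independent streams the stepdown procedure that stops early only to reject can use the Guo--Romano binomial values with no correction. These exceed the Lehmann--Romano values by a factor approaching $1/\alpha$. The exception is the stepdown procedure with early acceptance on independent streams, where the same values give a worst-case $\gamma$-FDP tending to one. We show that an iterated logarithm correction is then necessary and sufficient, and find its constant. We also show that, contrary to a published result, the sequential Benjamini--Hochberg procedure has worst-case FDR asymptotic to $\alpha\log(1/\alpha)$ for independent streams.
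\end{abstract}

\section{Introduction and Summary}\label{sec:intro}

A stepdown or stepup test of $J$ hypotheses is specified by step values $\alpha_1\le\dots\le\alpha_J$, and how large these may be depends on what is assumed about dependence. Consider the $\gamma$-FDP, the probability that the false discovery proportion (FDP) exceeds $\gamma$. Lehmann and Romano (2005) gave values that control it at level $\alpha$ when the null $p$-values satisfy Simes' inequality. Romano and Shaikh (2006a,b) scaled these down to cover arbitrary dependence. For independent $p$-values, Guo and Romano (2007) showed that the stepdown procedure may instead use binomial quantiles, which are larger than the Lehmann--Romano values by a factor approaching $1/\alpha$. Later developments include Guo, He and Sarkar (2014), Delattre and Roquain (2015), and D\"ohler and Roquain (2020).

For data arriving in $J$ streams, Bartroff (2018), following Bartroff and Lai (2010) and Bartroff and Song (2014), defined generic sequential stepdown and stepup procedures. Each has a \emph{rejective} version, which stops a stream early only to reject, and a version that also stops early to accept, which we call \emph{two-sided}. He proved that particular step values, valid in fixed samples under arbitrary dependence, remain valid in these procedures. Hankin and Bartroff (2024) continued this program for the false discovery rate (FDR). A separate line of work, including Song and Fellouris (2019) and Liu and Song (2026), studies optimal sample sizes for independent streams as the error levels vanish.

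Bartroff closes by observing that fixed sample step values have carried over in every case examined, and he expects that procedures using the joint null distribution can be extended too. This suggests a question about the generic procedures themselves. \emph{Is the worst-case error rate of a generic sequential procedure, for every choice of step values, the same as that of its fixed sample counterpart?} For generalized error rates the answer is as follows.

\begin{center}
\begin{tabular}{l|cc}
Procedure & Arbitrary dependence & Independent streams\\\hline
Rejective stepdown & yes & yes (Theorem~\ref{thm:main})\\
Two-sided stepdown & yes & no (Theorem~\ref{thm:fail})\\
Rejective stepup & yes & yes\\
Two-sided stepup & yes & yes
\end{tabular}
\end{center}

The six unlabeled entries follow from a short pathwise argument (Theorem~\ref{thm:easy}). The other two are our main results. The first shows that the Guo--Romano values are valid for any sequential or group sequential test statistics. The second shows that, once acceptances are also made by stepping down, the same values can give a $\gamma$-FDP arbitrarily close to one. With $k=\lfloor\gamma j\rfloor+1$ and $J$ large, the Guo--Romano values have $J\alpha_j= k-O(\sqrt k)$. For the two-sided procedure this must be lowered to $k-\sqrt{2k\log\log k}$, and to first order in the correction this suffices (Theorem~\ref{thm:repair}).

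The closest earlier results concern anytime-valid $p$-values. For independent streams these dominate independent uniform variables, so bounds on events that are monotone in the null $p$-values carry over to sequential sampling; see Jamieson and Jain (2018) and Tavyrikov, Goeman and de Heide (2026, Proposition~2.5 and Section~7.3). This covers bounds based on Simes' inequality (Lehmann and Romano, 2005; Su, 2018) and simultaneous FDP envelopes (Katsevich and Ramdas, 2020; Meah, Blanchard and Roquain, 2024). We use the same idea for the upper bounds in Theorems~\ref{thm:easy} and~\ref{thm:repair}. It cannot give Theorem~\ref{thm:main}, because it applies equally to the two-sided procedure, for which that theorem is false. The fixed sample proof does not apply either. It conditions on the non-null $p$-values to fix the first rank at which the FDP can exceed $\gamma$, whereas sequentially the fate of a non-null stream depends on \emph{when} true nulls are rejected. Our proof shows that the number of non-null rejections is a stopping time with a monotonicity property, and that stopping at such a time cannot increase the error probability.

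Section~\ref{sec:setup} gives the setup. Section~\ref{sec:yes} contains the positive results, and Section~\ref{sec:no} treats the two-sided stepdown procedure. Section~\ref{sec:fdr} shows that the answer changes for the FDR. Section~\ref{sec:conc} gives recommendations and open questions, and Section~\ref{sec:proofs} contains all the proofs.

\section{Setup}\label{sec:setup}

\subsection{Data Streams, Hypotheses, and Error Metrics}

Write $[J]=\{1,\dots,J\}$, where $J\ge2$. Stream $j\in[J]$ has a parameter $\theta^{(j)}$, a null hypothesis $H^{(j)}$, and a disjoint alternative $G^{(j)}$. We call the stream \emph{true} if $\theta^{(j)}\in H^{(j)}$ and \emph{false} if $\theta^{(j)}\in G^{(j)}$. As in Bartroff (2018), it may be neither, for instance when $\theta^{(j)}$ lies in an indifference zone. Let $\mT$ be the set of true streams and $v=|\mT|$. By \emph{independent streams} we mean that the true streams are mutually independent and jointly independent of the others. In our counterexamples all $J$ streams are mutually independent.

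Let $V$ and $S$ be the final numbers of rejections inside and outside $\mT$, so that $\fdp=V/\max\{V+S,1\}$. A \emph{generalized error rate} is a probability
\begin{equation}\label{ger}
P(V\ge\kappa(S)),
\end{equation}
where $\kappa:\{0,1,\dots\}\to\{1,2,\dots\}$ is nondecreasing. The choice $\kappa\equiv k$ gives the $k$-FWER. For $\gamma\in[0,1)$ the $\gamma$-FDP corresponds to
\begin{equation}\label{kappa}
\kappa(s)=\lfloor\gamma s/(1-\gamma)\rfloor+1 .
\end{equation}
Put $k_j=\lfloor\gamma j\rfloor+1$. The value $t=\kappa(s)$ in \eqref{kappa} is the least integer with $t>\gamma(s+t)$. Hence
\begin{equation}\label{kk}
t-1\le\gamma(s+t)<t,\qquad\text{that is,}\qquad k_{s+t}=t .
\end{equation}
The type~II error rates, such as the $\gamma_2$-FNP, are obtained by exchanging rejection with acceptance and true with false.

\subsection{Test Statistics, Critical Values, and Procedures}

Throughout, the step values satisfy
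\[
0<\alpha_1<\dots<\alpha_J<1,\qquad 0<\beta_1<\dots<\beta_J<1 .
\]
Stream $j$ has a statistic $\Lambda^{(j)}(n)$ computed from its first $n$ observations. We take the statistics to be standardized to have common critical values
\[
a_1<\dots<a_J<0<b_J<\dots<b_1 .
\]
The two-sided procedures assume that, for all $w\in[J]$,
\begin{align}
P\big(\Lambda^{(j)}(n)\ge b_w\text{ some }n,\ \Lambda^{(j)}(n')>a_1\text{ all }n'<n\big)&\le\alpha_w\quad\text{if $j$ is true},\label{typeI}\\
P\big(\Lambda^{(j)}(n)\le a_w\text{ some }n,\ \Lambda^{(j)}(n')<b_1\text{ all }n'<n\big)&\le\beta_w\quad\text{if $j$ is false}.\label{typeII}
\end{align}
The rejective procedures have a nonrandom truncation point $\oN\le\infty$ and assume only that
\begin{equation}\label{typeIrej}
P\big(\Lambda^{(j)}(n)\ge b_w\text{ some }n\le\oN\big)\le\alpha_w\quad\text{if $j$ is true}.
\end{equation}

Bartroff defines his procedures by stages; the following description by time points is equivalent. Suppose that $r$ hypotheses have been rejected and $c$ accepted before time $n$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the statistics at time $n$ of the remaining, or \emph{active}, streams. The streams with the $\ell\ge0$ largest statistics are rejected, where $\ell$ is the largest integer such that
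\[
\lambda_i\ge b_{r+i}\text{ for all }i\le\ell\quad\text{(stepdown)},\qquad\qquad \lambda_\ell\ge b_{r+\ell}\quad\text{(stepup)},
\]
and $\ell=0$ if there is none. A two-sided procedure also accepts the streams with the smallest statistics by the mirror image of this rule, comparing the $i$th smallest with $a_{c+i}$. A rejective procedure accepts the streams still active after time $\oN$.

The \emph{worst-case error} of a sequential procedure is the supremum of \eqref{ger} over all testing problems and statistics that satisfy its assumptions, within a given dependence class. For a fixed sample procedure the supremum is over $p$-values with $P(p^{(j)}\le u)\le u$ for $j\in\mT$ and $u\in[0,1]$.

Finally, $U_{(1)}\le\dots\le U_{(v)}$ denote the order statistics of $v$ uniform variables on $[0,1]$, independent unless we say otherwise. For $0\le s\le J-v$ let
\begin{equation}\label{M}
M_{v,s}=\max\big\{x\in\{0,\dots,v\}:\ U_{(i)}\le\alpha_{s+i}\text{ for all }1\le i\le x\big\}.
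\end{equation}

\section{Procedures That Inherit Fixed Sample Error Control}\label{sec:yes}

\subsection{The Rejective Stepdown Procedure with Independent Streams}

\begin{theorem}\label{thm:main}
If the streams are independent, $v$ of them are true, and \eqref{typeIrej} holds, then the rejective sequential stepdown procedure satisfies
\begin{equation}\label{mainbd}
P(V\ge\kappa(S))\le\max_{0\le s\le J-v}P\big(M_{v,s}\ge\kappa(s)\big).
\end{equation}
The bound is attained by independent fixed sample $p$-values. Consequently, under independence the sequential and fixed sample stepdown procedures both have worst-case error
\[
\max_{0\le s<J}P\big(M_{J-s,s}\ge\kappa(s)\big).
\]
\end{theorem}

\begin{corollary}\label{cor:GR}
Fix $\alpha\in(0,1)$ and $\gamma\in[0,1)$, and let $\alpha_j$ be the Guo--Romano values, defined by
\begin{equation}\label{GR}
P\big(\Bin(J-j+k_j,\alpha_j)\ge k_j\big)=\alpha,\qquad j\in[J].
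\end{equation}
If the streams are independent and \eqref{typeIrej} holds, then the rejective sequential stepdown procedure satisfies $P(\fdp>\gamma)\le\alpha$.
\end{corollary}

\begin{remark}
The Lehmann--Romano values are $\alpha\delta_j$, where
\begin{equation}\label{delta}
\delta_j=k_j/(J-j+k_j).
\end{equation}
Bartroff's recommended values, which allow any dependence, are $\alpha\delta_j/D_1$ for a constant $D_1\ge1$. By Markov's inequality the values \eqref{GR} are at least $\alpha\delta_j$. For $J=500$, $\gamma=.1$, $\alpha=.05$ and $j=250$ they give about $.067$, against $\alpha\delta_j=.0047$. By Lemma~\ref{lem:mono}, lowering the critical values accordingly neither loses nor delays any rejection.
\end{remark}

\begin{remark}\label{rem:fut}
Theorem~\ref{thm:main} also covers any early acceptance rule that uses only a stream's own data: replace the statistic by $-\infty$ once the rule has fired. For example, one may accept at the fixed lower boundary $a_1$, and then \eqref{typeI} is the only assumption needed. If also \eqref{typeII} holds with $\beta_1=\beta/J$, the probability of accepting any false null is at most $\beta$.
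\end{remark}

\subsection{Stepup Procedures and Arbitrary Dependence}

\begin{theorem}\label{thm:easy}
\begin{enumerate}[(a)]
\item Under arbitrary dependence, each of the four sequential procedures has the same worst-case error as its fixed sample counterpart.
\item Under independence, the two sequential stepup procedures and the fixed sample stepup procedure all have worst-case error
\begin{equation}\label{Psi}
\max_{v\in[J]}P\big(U_{(t)}\le\alpha_{s+t}\text{ for some }0\le s\le J-v,\ \kappa(s)\le t\le v\big).
\end{equation}
This quantity also bounds the error of the two-sided stepdown procedure.
\end{enumerate}
\end{theorem}

\begin{remark}
The upper bounds do not use \eqref{typeII}. For the two-sided procedures, the examples attaining them contain streams that are neither true nor false.
\end{remark}

\section{The Two-Sided Stepdown Procedure with Independent Streams}\label{sec:no}

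\subsection{Failure of the Fixed Sample Values}

The lower boundary $a_{c+1}$ depends on the number of acceptances so far. Through it, a non-null stream can be accepted precisely when few true streams remain candidates for rejection. This shrinks the denominator of the FDP on the outcomes where the numerator is going to be small.

\medskip
\noindent\textbf{Example.} Let $J=3$, $\gamma=1/2$ and $\alpha=.05$. The values \eqref{GR} are $.01695$, $.13535$ and $.22361$. Streams 1 and 2 are true and are driven by independent uniforms $U_1,U_2$. Stream 3 is nonrandom and is neither true nor false. The statistics equal $0$ except as follows.
\begin{itemize}
\item At $n=1$, a true stream with $U_j>\alpha_3$ equals $a_1$.
\item At $n=2$, stream 3 equals $a_2$.
\item At $n=3$, stream 3 equals $b_1$, and a true stream with $U_j\le\alpha_3$ equals $b_w$ for the least $w$ with $U_j\le\alpha_w$.
\item At $n=4$, all statistics equal $a_1$.
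\end{itemize}
Condition \eqref{typeI} holds. If both $U_j\le\alpha_3$, stream 3 survives time 2, and $\fdp=2/3$ provided that $U_{(1)}\le\alpha_2$. If exactly one $U_j\le\alpha_3$, stream 3 is accepted, and $\fdp=1$ provided that $U_{(1)}\le\alpha_1$. Thus
\[
P(\fdp>1/2)=\alpha_3^2-(\alpha_3-\alpha_2)^2+2\alpha_1(1-\alpha_3)\approx.0685>.05 .
\]

With many streams the failure is complete. Write $h(k)=\sqrt{2k\log\log k}$ for $k\ge3$.

\begin{theorem}\label{thm:fail}
Fix $\gamma,\eps\in(0,1)$. Suppose that step values $\{\alpha_j,\beta_j\}_{j\in[J]}$ are given for each $J$ and that, for every sufficiently large fixed $j$,
\begin{equation}\label{toolarge}
\liminf_{J\to\infty}J\alpha_j\ge k_j-(1-\eps)h(k_j).
\end{equation}
Then there are problems with $J$ mutually independent streams satisfying \eqref{typeI}--\eqref{typeII} in which the two-sided stepdown procedure has
\[
P(\fdp>\gamma)\to1\quad\text{as }J\to\infty .
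\]
If also $\beta_{J-d}\to1$ for every fixed $d\ge0$, then every stream can be taken to be either true or false. Both conditions hold when the $\alpha_j$ and $\beta_j$ are the Guo--Romano values for $(\alpha,\gamma)$ and $(\beta,\gamma_2)$, for any $\alpha,\beta,\gamma_2\in(0,1)$.
\end{theorem}

\subsection{Step Values Controlling the $\gamma$-FDP and $\gamma_2$-FNP}

For $l\ge1$ let
\[
K_l=\exp\Big\{\frac{l-1}{\log(l+1)}\Big\},\qquad \omega_l=\frac1{\log_2(l+1)}-\frac1{\log_2(l+2)},
\]
so that $\sum_l\omega_l=1$. Given $\alpha\in(0,1)$, let $y_l\in(0,1)$ solve $(y_le^{1-y_l})^{K_l}=\alpha\omega_l/2$, and put
\[
y_\alpha(k)=\max\Big\{\alpha/2,\ \max_{l:\,K_l\le k}y_l\Big\}.
\]

\begin{theorem}\label{thm:repair}
Fix $\alpha\in(0,1)$ and $\gamma\in[0,1)$. With $\delta_j$ as in \eqref{delta}, let
\begin{equation}\label{newvals}
\alpha_j=y_\alpha(k_j)\,\delta_j,\qquad j\in[J].
\end{equation}
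For independent streams, and for each of the four sequential procedures, the probability that the FDP exceeds $\gamma$ at any time is at most $\alpha$. If all streams are mutually independent and the $\beta_j$ are defined in the same way from $(\beta,\gamma_2)$, then the two-sided procedures also control the $\gamma_2$-FNP at level $\beta$. Moreover,
\begin{equation}\label{yasy}
k\,y_\alpha(k)=k-(1+o(1))\,h(k)\quad\text{as }k\to\infty .
\end{equation}
\end{theorem}

\begin{remark}
The values \eqref{newvals} have $J\alpha_j\to k_jy_\alpha(k_j)$, so by Theorem~\ref{thm:fail} the coefficient of $h(k)$ in \eqref{yasy} cannot be reduced. The loss relative to \eqref{GR} is of second order. Indeed, for $\alpha\le1/2$ the values \eqref{GR} are at most $\delta_j$, because $k$ is a median of $\Bin(n,k/n)$, while $y_\alpha(k)\to1$. The proof of Theorem~\ref{thm:repair} is a standard blocking argument with an inequality of the type of Wellner (1978), which Meah et al.\ (2024) used for FDP envelopes. The new point is that the correction is necessary, even when only the terminal FDP is of interest.
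\end{remark}

\section{The False Discovery Rate}\label{sec:fdr}

The FDR is $E(\fdp)$, which is not of the form \eqref{ger}. With $\alpha_j=j\alpha/J$ and independent $p$-values, the fixed sample stepup procedure has FDR at most $v\alpha/J$ (Benjamini and Hochberg, 1995). Bartroff and Song (2020; Theorems~3.1 and~4.1 of the arXiv version) state the same bound for the two sequential stepup procedures under independence. This part of their theorems does not hold in the generality stated.

\begin{theorem}\label{thm:fdr}
Let $\alpha\in(0,1)$ and $\alpha_j=j\alpha/J$.
\begin{enumerate}[(a)]
\item For either sequential stepup procedure, the supremum $F(\alpha)$ of the FDR over $J$ and over problems with independent streams satisfies
\[
\alpha\max_{m\ge1}\ e^{-m\alpha}\sum_{r=1}^m\frac1r\ \le\ F(\alpha)\ \le\ \alpha\{1+\log(1/\alpha)\}.
\]
In particular $F(.05)>.09$, and $F(\alpha)\sim\alpha\log(1/\alpha)$ as $\alpha\to0$.
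\item For independent streams, the rejective stepdown procedure has FDR at most $v\alpha/J$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:fdr}
The bound $v\alpha/J$ fails for the two-sided stepup procedure even if every stream is true or false: with $J=2$, $v=1$ and $\beta_j=j\beta/2$, the FDR can equal $\alpha/2+\alpha\beta/8$. The bounds of Bartroff and Song for arbitrary dependence are not affected. The upper bound in (a) is that of Su (2018). Fischer, Xu and Ramdas (2024) found the same order for the online Benjamini--Hochberg procedure under optional stopping; here the procedure simply runs to completion.
\end{remark}

\section{Conclusions and Discussion}\label{sec:conc}

For $\gamma$-FDP control with independent streams, our results support two recommendations.
\begin{itemize}
\item If each stream is stopped for futility using only its own data, or not at all, use the stepdown procedure with the values \eqref{GR}.
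\item If the acceptance boundary moves with the number of acceptances, use values for which \eqref{Psi} is at most $\alpha$. The values \eqref{newvals} are one choice. They are designed for the limit \eqref{yasy}, and for a given $J$ they can be enlarged by computing \eqref{Psi}.
\end{itemize}

Two questions remain open. We have not found the exact worst-case error of the two-sided stepdown procedure under independence for finite $J$. Also, the statistics in our counterexamples are constructed for the purpose. They show what can be deduced from \eqref{typeI}--\eqref{typeIrej}, the only assumptions of the generic theory, but they do not show that likelihood ratio statistics for Gaussian streams, say, exceed the nominal level.

\section{Proofs and Auxiliary Results}\label{sec:proofs}

We assume $v\ge1$, since otherwise there are no type~I errors. Set $\alpha_0=0$, $\alpha_{J+1}=1$ and $b_{J+1}=0$. The \emph{level} of $u\in[0,1]$ is
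\[
L(u)=\min\{w\in[J+1]:u\le\alpha_w\}.
\]
In the examples we specify only the law of each path $\Lambda^{(j)}(\cdot)$. This defines a testing problem in which the data are the path itself. A null or alternative hypothesis that is not otherwise specified can be taken to be the constant path $a_1$ or $b_1$, respectively.

Any fixed sample problem can be embedded in a sequential one. Put $\Lambda^{(j)}(1)=b_{L(p^{(j)})}$ and $\Lambda^{(j)}(n)=a_1$ for $n\ge2$, and regard the streams outside $\mT$ as neither true nor false. Each sequential procedure then makes the same rejections as its fixed sample counterpart. So \emph{the sequential worst-case error is always at least the fixed sample one}.

The first lemma restates pathwise arguments of Bartroff (2018) in terms of uniform variables.

\begin{lemma}\label{lem:unif}
On an enlarged probability space there are uniform variables $U_j$, $j\in\mT$, such that the event in \eqref{typeI} (or in \eqref{typeIrej}, for rejective procedures) implies $U_j\le\alpha_w$ for each $w\in[J]$. If the streams are independent, the pairs $(U_j,\Lambda^{(j)}(\cdot))$, $j\in\mT$, are independent of one another and of the other streams. Under any dependence, all four procedures satisfy
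\begin{equation}\label{path}
U_{(V)}\le\alpha_{S+V}\quad\text{if }V\ge1,
\end{equation}
and the stepdown procedures satisfy $V\le M_{v,S}$. The same holds for the numbers of rejections up to any time.
\end{lemma}

\begin{proof}
The events in question increase with $w$. Let $w_j$ be the least $w$ for which the event occurs, or $J+1$ if there is none. Its distribution function $F_j$ satisfies $F_j(w)\le\alpha_w$. With auxiliary independent uniforms $\xi_j$, put
\[
U_j=F_j(w_j-1)+\xi_j\{F_j(w_j)-F_j(w_j-1)\}.
\]
This variable is uniform and at most $\alpha_{w_j}$, which gives the first two claims.

A two-sided procedure accepts any active stream that falls to $a_1$. Hence, in all four procedures, a true stream rejected with a statistic of at least $b_w$ has $U_j\le\alpha_w$. Every rejected statistic is at least $b_{S+V}$, which gives \eqref{path}. In a stepdown procedure the $r$th rejected statistic is at least $b_r$, and the first $i$ true rejections are among the first $S+i$ rejections. So $U_{(i)}\le\alpha_{S+i}$ for all $i\le V$. The same reasoning applies at any time.
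\end{proof}

\subsection{Proofs of Results in Section~\ref{sec:yes}}

The rejective stepdown procedure can be run one rejection at a time. At each $n$, as long as the largest active statistic is at least $b_{r+1}$, where $r$ is the current number of rejections, that stream is rejected. Ties are broken by index, and statistics may equal $-\infty$.

\begin{lemma}\label{lem:mono}
If the statistics are increased pointwise, or the critical values are decreased, then the set rejected by time $n$ by the rejective stepdown procedure can only grow.
\end{lemma}

\begin{proof}
Let $R_n$ and $R_n'$ be the rejected sets before and after the change, and suppose $R_{n-1}\subseteq R'_{n-1}$. If $R_n\not\subseteq R_n'$, let $j$ be the first stream rejected in the original run that is not in $R'_n$. It was rejected at time $n$, after $r$ other streams that all lie in $R_n'$. Thus $\Lambda^{(j)}(n)\ge b_{r+1}\ge b_{|R_n'|+1}$. The inequality $\Lambda^{(j)}(n)\ge b_{|R_n'|+1}$ survives the change, so the new run could not have ended time $n$ with $j$ active. This is a contradiction.
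\end{proof}

Let $\pi_l=\alpha_l-\alpha_{l-1}>0$. Fix $s\ge0$ and put $c_l=\max\{l-s,0\}$. For $d\in[J]$ and $n\ge c_d$, let $\nu_{d,n}$ be the distribution with mass proportional to $\prod_{l\le d}\pi_l^{n_l}/n_l!$ on the nonnegative integer vectors $(n_1,\dots,n_d)$ satisfying
\[
n_1+\dots+n_d=n,\qquad n_1+\dots+n_l\ge c_l\quad\text{for all }l\le d .
\]
We pad vectors with zeros, and write $\nu\preceq\nu'$ if the two distributions can be coupled so that the first vector is coordinatewise at most the second. The proof of the next lemma adapts the monotonicity argument of Efron (1965) for log-concave variables conditioned on their sum.

\begin{lemma}\label{lem:couple}
We have $\nu_{d,n}\preceq\nu_{d,n+1}$. Consequently $\nu_{s+x,x}\preceq\nu_{s+x+1,x+1}$ whenever $x\ge1$ and $s+x<J$.
\end{lemma}

\begin{proof}
Let $z_d(n)$ be the normalizing sum of $\nu_{d,n}$, which is positive for $n\ge c_d$, and let $z_d(n)=0$ for $n<c_d$. With $g_d(n)=\pi_d^n/n!$,
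\[
z_1(n)=\one\{n\ge c_1\}g_1(n),\qquad z_d(n)=\one\{n\ge c_d\}\sum_{k=0}^n z_{d-1}(k)g_d(n-k).
\]
Log-concave sequences without internal zeros are closed under convolution and under restriction to an interval. So every $z_d$ is log-concave.

We use induction on $d$, the case $d=1$ being trivial. Let $K$ and $K'$ be the sums of the first $d-1$ coordinates under $\nu_{d,n}$ and $\nu_{d,n+1}$. Then $P(K=k)\propto z_{d-1}(k)g_d(n-k)$, and given $K=k$ these coordinates have distribution $\nu_{d-1,k}$. The same holds for $K'$ with $n+1$ in place of $n$. For $c_{d-1}\le k\le n+1$, allowing the value $+\infty$ at the endpoints,
\[
\frac{P(K'=k)}{P(K=k)}\propto\frac1{n+1-k},\qquad\frac{P(K'=k)}{P(K+1=k)}\propto\frac{z_{d-1}(k)}{z_{d-1}(k-1)} .
\]
The first ratio is nondecreasing in $k$ and the second is nonincreasing. So $K'$ lies stochastically between $K$ and $K+1$, and the quantile coupling gives $K'\in\{K,K+1\}$. If $K'=K$, use the same first $d-1$ coordinates in both vectors; the last coordinate then increases by one. If $K'=K+1$, the last coordinates agree, and the others can be coupled by the induction hypothesis.

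For the second claim, note that under $\nu_{s+x+1,x+1}$ the distribution of the first $s+x$ coordinates is a mixture of $\nu_{s+x,x}$ and $\nu_{s+x,x+1}$.
\end{proof}

The next lemma concerns a sequence of one-sided tests of the same level. It says that the level is kept under any stopping rule that is more likely to continue when the current statistic is large.

\begin{lemma}\label{lem:stop}
Let $M_0,\dots,M_m$ be random variables that each take every value in $\{0,\dots,v\}$ with positive probability, and no others. Let $S$ take values in $\{0,\dots,m\}$. Suppose that, for each $s<m$,
\begin{enumerate}[(i)]
\item the event $\{S>s\}$ and $M_{s+1}$ are conditionally independent given $M_s$;
\item $f_s(x)=P(S>s\mid M_s=x)$ is nondecreasing in $x$.
\end{enumerate}
Then $P(M_S\ge\kappa(S))\le\max_sP(M_s\ge\kappa(s))$.
\end{lemma}

\begin{proof}
Call the maximum $\eta$. For each $s$, enlarge the test $\one\{x\ge\kappa(s)\}$ to a randomized upper-tail test $\phi_s$ with $E\phi_s(M_s)=\eta$. Thus $0\le\phi_s\le1$, and for some $x_s\in\{0,\dots,v\}$ we have $\phi_s=1$ above $x_s$ and $\phi_s=0$ below $x_s$. Now
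\[
\phi_S(M_S)=\phi_0(M_0)+\sum_{s<m}\one\{S>s\}\{\phi_{s+1}(M_{s+1})-\phi_s(M_s)\}.
\]
Let $\psi_s(x)=E\{\phi_{s+1}(M_{s+1})\mid M_s=x\}\in[0,1]$, so that $E\psi_s(M_s)=E\phi_s(M_s)$. By this equality and (i), the $s$th summand has expectation
\[
E\big[\{f_s(M_s)-f_s(x_s)\}\{\psi_s(M_s)-\phi_s(M_s)\}\big].
\]
If $M_s>x_s$, the first factor is nonnegative by (ii) and the second is nonpositive. If $M_s<x_s$ the signs are reversed, and if $M_s=x_s$ the product vanishes. Hence $P(M_S\ge\kappa(S))\le E\phi_S(M_S)\le\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $m=J-v$. Take the $U_j$ of Lemma~\ref{lem:unif}, and write $L_j=L(U_j)$ and $M_s=M_{v,s}$. The levels $L_j$ are independent with $P(L_j=l)=\pi_l$, and $M_s$ is the largest $x$ such that $L_{(i)}\le s+i$ for all $i\le x$. Each value $x\in\{0,\dots,v\}$ has positive probability, since it occurs when $x$ levels equal $1$ and the rest equal $J+1$. Because $V\le M_S$, it suffices to verify (i) and (ii) of Lemma~\ref{lem:stop}. We do so conditionally.

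\emph{Step 1: conditioning.} For $j\in\mT$ and $l\in[J+1]$, let $Z_{j,l}$ be a path with the conditional law of $\Lambda^{(j)}(\cdot)$ given $L_j=l$. Take these paths independent of one another, of the levels, and of the streams outside $\mT$. Using $Z_{j,L_j}$ as the path of stream $j$ leaves the joint law of all paths and levels unchanged. From now on we condition on all the $Z_{j,l}$ and on the streams outside $\mT$. The levels keep their distribution, and $S$ becomes a function of them. Almost surely, stream $j\in\mT$ stays below $b_w$ up to time $\oN$ for every $w<L_j$.

\emph{Step 2: the streams that determine $\{S>s\}$.} For $D\subseteq\mT$, let $S(D)$ be the value of $S$ when the statistics of the streams in $\mT\setminus D$ are replaced by $-\infty$. It depends only on $D$ and $(L_j)_{j\in D}$. By Lemma~\ref{lem:mono} it cannot decrease when a stream, at any level, is added to $D$.

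Fix $s<m$ and let $D_s=\{j\in\mT:L_j\le s+M_s\}$. By the definition of $M_s$,
\begin{equation}\label{gap}
|D_s|=M_s,\qquad L_j>s+M_s+1\quad\text{for all }j\in\mT\setminus D_s .
\end{equation}
We claim that
\begin{equation}\label{stopid}
\{S>s\}=\{S(D_s)>s\}.
\end{equation}
One inclusion follows from $S(D_s)\le S$. For the other, suppose $S(D_s)\le s$ and $D_s\ne\mT$. The modified run makes at most $s+M_s$ rejections, so its critical value in force is never below $b_{s+M_s+1}$. By \eqref{gap}, no stream in $\mT\setminus D_s$ ever reaches this value. Restoring these streams therefore changes nothing, and $S=S(D_s)\le s$.

\emph{Step 3: condition (i).} For $|D|=x$, the event $\{D_s=D\}$ is the intersection of two events:
\begin{itemize}
\item the $i$th smallest of $(L_j)_{j\in D}$ is at most $s+i$ for all $i\le x$;
\item $L_j>s+x+1$ for all $j\in\mT\setminus D$.
\end{itemize}
The levels are independent and identically distributed. So, given $M_s=x$, the pair $(D_s,(L_j)_{j\in D_s})$ is independent of the ordered remaining levels $L'_{(1)}\le\dots\le L'_{(v-x)}$. By \eqref{stopid}, the pair determines whether $S>s$. The remaining levels determine
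\[
M_{s+1}=x+\max\{t\le v-x:\ L'_{(i)}\le s+1+x+i\text{ for all }1\le i\le t\}.
\]
This proves (i).

\emph{Step 4: condition (ii).} Let $\mathbf n=(n_l)$ count the streams of $D_s$ at each level. By the description in Step~3, given $M_s=x\ge1$ this vector has distribution $\nu_{s+x,x}$, and it is zero when $x=0$. Given $\mathbf n$, its $x$ levels are assigned to $x$ distinct streams of $\mT$ uniformly at random. For any count vector $\mathbf n$ with sum at most $v$, let $G(\mathbf n)$ be the probability that $S(D)>s$ under such an assignment, where $D$ is the set of streams chosen. By \eqref{stopid},
\[
f_s(x)=E\{G(\mathbf n)\mid M_s=x\}.
\]
A uniform assignment of $x+1$ levels can be made by assigning any given $x$ of them uniformly and then giving the last to one more stream. So $G$ is coordinatewise nondecreasing, by the monotonicity of $S(D)$. Lemma~\ref{lem:couple} now gives $f_s(x)\le f_s(x+1)$, which is (ii).

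Lemma~\ref{lem:stop} gives \eqref{mainbd} conditionally, and hence unconditionally.

For attainment, take $v$ independent uniform $p$-values, $s$ further $p$-values equal to $0$, and the rest equal to $1$. The fixed sample stepdown procedure then has $S=s$ and $V=M_{v,s}$. The last formula of the theorem follows because $M_{v,s}$ is stochastically nondecreasing in $v$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:GR}]
When $j$ increases by one in \eqref{GR}, either the number of trials falls by one or $k_j$ rises by one, and the other is unchanged. So the $\alpha_j$ are strictly increasing. Let $t=\kappa(s)$ be given by \eqref{kappa}. If $s+t>J$, then $M_{J-s,s}<t$. Otherwise \eqref{kk} and \eqref{GR} with $j=s+t$ give
\[
P(M_{J-s,s}\ge t)\le P\big(\Bin(J-s,\alpha_{s+t})\ge t\big)=\alpha .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:easy}]
(a) Given a sequential problem, let $p^{(j)}=U_j$ for $j\in\mT$. Let the first $S$ of the other $p$-values equal $0$ and the rest equal $1$. The fixed sample procedure of the same type rejects exactly $S$ hypotheses outside $\mT$ and, by Lemma~\ref{lem:unif}, at least $V$ inside $\mT$. Its error is therefore at least the sequential error. The embedding gives the reverse inequality between worst cases.

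(b) By \eqref{path}, the quantity \eqref{Psi} bounds the error of all four procedures. It remains to attain it in fixed samples. Fix $v\ge\kappa(0)$. For $\kappa(0)\le t\le v$ let
\[
s_t=\max\{s\le J-v:\kappa(s)\le t\},\qquad r_t=s_t+t .
\]
The $r_t$ are strictly increasing, and the event in \eqref{Psi} is that $U_{(t)}\le\alpha_{r_t}$ for some $t$. Take $v$ independent uniform null $p$-values. For each $t$, let $s_t-s_{t-1}$ of the others equal $\alpha_{r_t}$, where $s_{\kappa(0)-1}=0$, and let the rest equal $1$.

If $U_{(t)}\le\alpha_{r_t}$, at least $r_t$ of the $p$-values are at most $\alpha_{r_t}$, so the stepup procedure makes $R\ge r_t$ rejections. Let $t'$ be the largest index with $r_{t'}\le R$. The rejected $p$-values are exactly those not exceeding $\alpha_R$. Thus $S=s_{t'}$ and $V=R-s_{t'}\ge t'\ge\kappa(S)$.
\end{proof}

\subsection{Proofs of Results in Section~\ref{sec:no}}

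\begin{proof}[Proof of Theorem~\ref{thm:fail}]
Let $\kappa$ be as in \eqref{kappa} and fix $\eta\in(0,1)$. We will choose a large integer $s_0$, then $m\ge s_0$, and then let $J\to\infty$. For $s_0\le s\le m$ put
\[
u_s=\frac{\kappa(s)-(1-\eps/2)\,h(\kappa(s))}{J},\qquad w(s)=J-s-\kappa(s)+2 .
\]
For large $s_0$ and $J$, the $u_s$ are nondecreasing and lie in $(0,1)$, and $2\le w(s)\le J$.

\emph{Step 1: the streams.} Streams $1,\dots,m$ are nonrandom and neither true nor false. The other $v=J-m$ streams are true and are driven by independent uniforms $U_j$. Let $N(u)$ be the number of $U_j\le u$. Time is divided into rounds $s=m,m-1,\dots,s_0$, each with three time points. In round $s$ the statistics equal $0$ except as follows.
\begin{enumerate}[(1)]
\item At the first time point, every true stream with $U_j>u_s$ equals $a_1$.
\item At the second, stream $s$ equals $a_{w(s)}$.
\item At the third, stream $s$ equals $b_1$, streams $1,\dots,s-1$ equal $b_2$, and every true stream equals $b_{\max\{L(U_j),2\}}$.
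\end{enumerate}
After the last round, the true streams equal $a_1$ and the others equal $b_1$. A true stream reaches $b_w$ only if $U_j\le\alpha_w$, so \eqref{typeI} holds.

\emph{Step 2: the decisions.} Suppose that at the start of round $s$ nothing has been rejected, and the accepted streams are $s+1,\dots,m$ together with some true streams having $U_j>u_s$. This holds for $s=m$. After the first time point the number of acceptances is $c=J-s-N(u_s)$. At the second, stream $s$ is accepted if and only if $w(s)\le c+1$, that is, if and only if $N(u_s)<\kappa(s)$.

If stream $s$ is accepted, then no active statistic reaches $b_1$ at the third time point. Nothing is rejected, and our supposition holds for the next round.

If it is not accepted, streams $1,\dots,s$ are rejected at the third time point, and the final value of $S$ is $s$. The true streams with the $\kappa(s)$ smallest $U_j$ are active at that time. They are all rejected if $U_{(i)}\le\alpha_{s+i}$ for every $i\le\kappa(s)$.

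Let $\sigma$ be the largest $s\in[s_0,m]$ with $N(u_s)\ge\kappa(s)$. We have shown that
\begin{equation}\label{incl}
\{\fdp>\gamma\}\supseteq\{\sigma\text{ exists and }M_{v,\sigma}\ge\kappa(\sigma)\}.
\end{equation}

\emph{Step 3: the choice of $s_0$.} Write $t=\kappa(s)$. Given $\sigma=s$ and $N(u_s)$, the $U_j$ below $u_s$ are independent and uniform on $[0,u_s]$, and there are at least $t$ of them. Extra points can only increase $M_{v,s}$. So $P(M_{v,s}<t\mid\sigma=s)$ is at most the probability that $W_{(i)}>\alpha_{s+i}$ for some $i\le t$, where $W_1,\dots,W_t$ are independent uniforms on $[0,u_s]$.

By \eqref{kk}, $t-1-\gamma(t-i)\le k_{s+i}\le t$ for $1\le i\le t$. If $s_0$ is large and $m$ is fixed, \eqref{toolarge} therefore gives, for all large $J$ and all these $s$ and $i$,
\[
J\alpha_{s+i}\ge t-2-\gamma(t-i)-(1-\eps)h(t)\ge Ju_s+g-\gamma(t-i),
\]
where $g=\eps h(\kappa(s_0))/2-2>0$. Suppose $W_{(i)}>\alpha_{s+i}$ and put $d=t-i$. Since $W_{(i)}\le u_s$, we have $d>g/\gamma$. Also, more than $d$ of the $W$'s lie within $\gamma d/J$ of $u_s$. For fixed $d$, the number of such points is binomial with mean at most $\gamma dt/(Ju_s)$. For large $s_0$ this is at most $\gamma'd$, where $\gamma'=(1+\gamma)/2$. By Chernoff's bound the probability of at least $d$ such points is at most $q^d$, where $q=\gamma'e^{1-\gamma'}<1$. Hence
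\[
P(M_{v,s}<\kappa(s)\mid\sigma=s)\le\sum_{d>g/\gamma}q^d .
\]
Fix $s_0$ so large that this is at most $\eta$. The choice does not depend on $m$.

\emph{Step 4: the choice of $m$.} Let $\Gamma_t$ be the partial sums of independent standard exponential variables. For fixed $m$, the vector $(JU_{(t)})_{t\le\kappa(m)}$ converges in law to $(\Gamma_t)_{t\le\kappa(m)}$. So $P(\sigma\text{ exists})$ converges to
\begin{equation}\label{lil}
P\big(\Gamma_t\le t-(1-\eps/2)h(t)\text{ for some }t\in\{\kappa(s_0),\dots,\kappa(m)\}\big).
\end{equation}
The law of the iterated logarithm gives $\liminf(\Gamma_t-t)/h(t)=-1$ almost surely. The same holds along the values of $\kappa$, because they have bounded gaps and $\Gamma_t$ is increasing. We may therefore fix $m$ so that \eqref{lil} exceeds $1-\eta$. By \eqref{incl},
\[
\liminf_{J\to\infty}P(\fdp>\gamma)\ge(1-\eta)^2 .
\]
Letting $\eta$ decrease to $0$ slowly with $J$ proves the first claim.

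\emph{Step 5: false streams.} Let each of streams $1,\dots,m$ independently follow its path above with probability $\beta_{w(m)}$, and otherwise equal $b_1$ at all times. Since $w(s)\ge w(m)$, such a stream never falls to $a_w$ for $w<w(m)$. For $w\ge w(m)$ it does so with probability at most $\beta_{w(m)}\le\beta_w$. So \eqref{typeII} holds and these streams can be declared false. As $J-w(m)$ is fixed, the probability $\beta_{w(m)}^m$ that all of them follow their paths tends to one, and the bound in Step~4 is unchanged.

\emph{Step 6: the Guo--Romano values.} For fixed $j$, the Poisson limit in \eqref{GR} shows that $J\alpha_j$ tends to the $\alpha$-quantile of $\Gamma_{k_j}$. This is $k_j+O(\sqrt{k_j})$ by the central limit theorem, so \eqref{toolarge} holds. For fixed $d$, let $k=\lfloor\gamma_2(J-d)\rfloor+1$, which tends to infinity. Then
\[
\beta=P\big(\Bin(d+k,\beta_{J-d})\ge k\big)\le(d+k)^d\beta_{J-d}^{\,k},
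\]
so $\beta_{J-d}\to1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:repair}]
The $\delta_j$ are strictly increasing and at most one, and $y_\alpha$ is nondecreasing with values in $(0,1)$. So \eqref{newvals} defines step values.

Suppose the FDP exceeds $\gamma$ at some time, with $j$ rejections of which $t$ are true. Then $t\ge k_j$ and $J-j\ge v-t$, so by Lemma~\ref{lem:unif}
\begin{equation}\label{env}
U_{(t)}\le\alpha_j\le y_\alpha(k_j)\frac{k_j}{v-t+k_j}\le y_\alpha(t)\frac tv .
\end{equation}
We claim that, for $y\in(0,1)$ and $K\ge1$,
\begin{equation}\label{maxineq}
P\big(U_{(t)}\le yt/v\text{ for some }K\le t\le v\big)\le(ye^{1-y})^K .
\end{equation}
Let $N(u)$ again count the $U_j\le u$. For $0\le u\le y$, the conditional expectation of $\prod_j y^{-1}\one\{U_j\le y\}$ given the points in $[0,u]$ is
\[
Y(u)=y^{-N(u)}\Big(\frac{1-u/y}{1-u}\Big)^{v-N(u)} .
\]
This is a nonnegative martingale with mean one. If $U_{(t)}\le yt/v$, then
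\[
Y(yt/v)\ge y^{-t}\Big(1+\frac{(1-y)t}{v-t}\Big)^{-(v-t)}\ge(ye^{1-y})^{-t},
\]
where the second factor in the middle expression is read as one if $t=v$. Doob's maximal inequality gives \eqref{maxineq}.

By the inequality of Simes (1986), $P(U_{(t)}\le yt/v\text{ for some }t)\le y$. Using this with $y=\alpha/2$, and \eqref{maxineq} with $(y_l,K_l)$ for each $l$, the probability that \eqref{env} holds for some $t$ is at most $\alpha/2+\sum_l\alpha\omega_l/2=\alpha$. The type~II statement follows by changing the sign of the statistics.

Finally, $K_{l+1}/K_l\to1$ and $\log\{2/(\alpha\omega_l)\}\sim\log l\sim\log\log K_l$. Since $y-1-\log y\sim(1-y)^2/2$ as $y\to1$, we get $1-y_l\sim h(K_l)/K_l$. The function $h(k)/k$ is eventually decreasing to zero, so $1-y_\alpha(k)\sim h(k)/k$, which is \eqref{yasy}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fdr}}

(a) By \eqref{path}, $\fdp\ge x>0$ implies $U_{(V)}\le\alpha V/(xv)$. By Simes' inequality this has probability at most $\min\{1,\alpha/x\}$. Integrating over $x\in(0,1)$ gives the upper bound.

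For the lower bound, fix $m\le J$. Streams $1,\dots,m-1$ are nonrandom, and the other $v=J-m+1$ are true and driven by independent uniforms $U_j$. Label the first $m$ time points $r=m,m-1,\dots,1$. At the time labeled $r$, streams $1,\dots,r-1$ and the true streams with $L(U_j)=r$ equal $b_r$, and all other statistics equal $0$. Afterwards all statistics equal $a_1$. Conditions \eqref{typeI} and \eqref{typeIrej} hold.

Suppose exactly one true stream has level at most $m$, and its level is $r$. At a time labeled $r'>r$ only $r'-1$ statistics are positive, and they equal $b_{r'}$, so nothing is rejected. At the time labeled $r$ exactly $r$ streams are rejected, and there are no later rejections. Thus $\fdp=1/r$, and
\[
\mathrm{FDR}\ge\frac{v\alpha}{J}\Big(1-\frac{m\alpha}{J}\Big)^{v-1}\sum_{r=1}^m\frac1r\ \longrightarrow\ \alpha e^{-m\alpha}\sum_{r=1}^m\frac1r\qquad(J\to\infty).
\]
The two particular claims follow with $m=7$ and $m=\lceil1/\{\alpha\log(1/\alpha)\}\rceil$.

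For Remark~\ref{rem:fdr}, take $J=m=2$. Let stream 1 follow its path with probability $\beta/2$ and otherwise equal $b_1$ at all times, so that \eqref{typeII} holds. The conditional FDR is $3\alpha/4$ in the first case and $\alpha/2$ in the second, for a total of $\alpha/2+\alpha\beta/8$.

(b) Let $R=V+S$. For $j\in\mT$, let $R_{-j}$ be the number of rejections when $\Lambda^{(j)}$ is replaced by $-\infty$; it is independent of $U_j$. If $j$ is the $r$th stream rejected, then the two runs share their first $r-1$ rejections, so $U_j\le\alpha_r\le\alpha_{R_{-j}+1}$. In that case also $R\ge R_{-j}+1$, by Lemma~\ref{lem:mono}. Hence
\[
\mathrm{FDR}\le\sum_{j\in\mT}E\,\frac{\one\{U_j\le\alpha_{R_{-j}+1}\}}{R_{-j}+1}=\frac{v\alpha}{J}.
\]
This completes the proof.\qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bartroff, J. (2018). Multiple hypothesis tests controlling generalized error rates for sequential data. \emph{Statist. Sinica} 28, 363--398. arXiv:1406.5933.

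Bartroff, J. and Lai, T. L. (2010). Multistage tests of multiple hypotheses. \emph{Comm. Statist. Theory Methods} 39, 1597--1607.

Bartroff, J. and Song, J. (2014). Sequential tests of multiple hypotheses controlling type I and II familywise error rates. \emph{J. Statist. Plann. Inference} 153, 100--114.

Bartroff, J. and Song, J. (2020). Sequential tests of multiple hypotheses controlling false discovery and nondiscovery rates. \emph{Sequential Anal.} 39, 65--91. arXiv:1311.3350.

Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. \emph{J. Roy. Statist. Soc. B} 57, 289--300.

Delattre, S. and Roquain, E. (2015). New procedures controlling the false discovery proportion via Romano--Wolf's heuristic. \emph{Ann. Statist.} 43, 1141--1177.

D\"ohler, S. and Roquain, E. (2020). Controlling the false discovery exceedance for heterogeneous tests. \emph{Electron. J. Stat.} 14, 4244--4272.

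Efron, B. (1965). Increasing properties of P\'olya frequency functions. \emph{Ann. Math. Statist.} 36, 272--279.

Fischer, L., Xu, Z. and Ramdas, A. (2024). An online generalization of the (e-)Benjamini--Hochberg procedure. arXiv:2407.20683.

Guo, W., He, L. and Sarkar, S. K. (2014). Further results on controlling the false discovery proportion. \emph{Ann. Statist.} 42, 1070--1101.

Guo, W. and Romano, J. P. (2007). A generalized Sidak--Holm procedure and control of generalized error rates under independence. \emph{Stat. Appl. Genet. Mol. Biol.} 6, Article 3.

Hankin, M. and Bartroff, J. (2024). Sequential FDR and pFDR control under arbitrary dependence, with application to pharmacovigilance database monitoring. arXiv:2406.01218.

Jamieson, K. and Jain, L. (2018). A bandit approach to sequential experimental design with false discovery control. \emph{Advances in Neural Information Processing Systems} 31.

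Katsevich, E. and Ramdas, A. (2020). Simultaneous high-probability bounds on the false discovery proportion in structured, regression and online settings. \emph{Ann. Statist.} 48, 3465--3487.

Lehmann, E. L. and Romano, J. P. (2005). Generalizations of the familywise error rate. \emph{Ann. Statist.} 33, 1138--1154.

Liu, J. and Song, Y. (2026). Sequential multiple testing: a second-order asymptotic analysis. arXiv:2603.04685.

Meah, I., Blanchard, G. and Roquain, E. (2024). False discovery proportion envelopes with $m$-consistency. \emph{J. Mach. Learn. Res.} 25.

Romano, J. P. and Shaikh, A. M. (2006a). On stepdown control of the false discovery proportion. \emph{IMS Lecture Notes Monogr. Ser.} 49, 33--50.

Romano, J. P. and Shaikh, A. M. (2006b). Stepup procedures for control of generalizations of the familywise error rate. \emph{Ann. Statist.} 34, 1850--1873.

Simes, R. J. (1986). An improved Bonferroni procedure for multiple tests of significance. \emph{Biometrika} 73, 751--754.

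Song, Y. and Fellouris, G. (2019). Sequential multiple testing with generalized error control: an asymptotic optimality theory. \emph{Ann. Statist.} 47, 1776--1803.

Su, W. J. (2018). The FDR-linking theorem. arXiv:1812.08965.

Tavyrikov, Y., Goeman, J. J. and de Heide, R. (2026). E-processes in a common filtration: a dependence structure for merging p-values. arXiv:2612.26661.

Wellner, J. A. (1978). Limit theorems for the ratio of the empirical distribution function to the true distribution function. \emph{Z. Wahrsch. Verw. Gebiete} 45, 73--88.

\endgroup
\end{document}
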